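# Drift Analysis of Coevolutionary Algorithms on Smooth Concave–Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analysis of coevolutionary algorithms has mostly advanced one benchmark at a time. The simplest such algorithm, RLS-PD, is known to reach the Nash equilibrium of the Bilinear benchmark and then to lose it. Both results rely on the payoff depending on only two bit counts. This paper treats every smooth concave–convex payoff on two strings of $n$ bits, without any symmetry, scaled so that the duality gap is $O(n^2)$.

We prove that unmodified RLS-PD reduces the gap to $O(n^2/\log n)$. It reaches any fixed relative accuracy in $O(n)$ payoff comparisons and keeps it for exponentially long. With a second copy of each string and uniform crossover, $O(n\log n)$ comparisons give gap $O(n^{7/4})$. For quadratic payoffs, including bilinear ones, they give gap $O(n^{3/2})$, which is the best order that pure strategies can attain. All these bounds have Gaussian tails. We also show that RLS-PD solves Bilinear in $O(n\log n)$ expected time for all parameters, settling the runtime part of a conjecture of Lehre and Lin.

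## 1 Introduction

A competitive coevolutionary algorithm (CoEA) evolves a solution and its adversary together, using only comparisons of payoffs. Each side changes the objective of the other, so an accepted mutation need not bring the pair closer to equilibrium. The basic theoretical question is on which games such an algorithm nevertheless makes lasting progress.

Lehre and Lin [2024], building on Hevia Fajardo et al. [2023], study randomised local search with pairwise dominance (RLS-PD) on Bilinear. For parameters close to $1/2$, they prove exponential tail bounds for finding the equilibrium in $O(n^{1.5})$ iterations and for moving a distance $\Omega(\sqrt n)$ away again. They ask for a better understanding of coevolutionary dynamics and for more stable CoEAs.

On Bilinear, the algorithm is a random walk in the plane. An analysis of this walk cannot tell whether forgetting remains a lower-order effect when each bit interacts with the opponent in its own way. We show that it does throughout the class of smooth concave–convex games. We also give a parameter-free CoEA whose error on quadratic games has the smallest possible worst-case order.

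### 1.1 Related Works

Rigorous results on CoEAs cover Bilinear [Lehre, 2024; Hevia Fajardo et al., 2023], a class of symmetric games [Benford and Lehre, 2024], and the retention of strict equilibria [Benford and Lehre, 2025]. Some assumption on the payoff is needed, since RLS-PD fails on the win–lose game Diagonal [Lehre and Lin, 2025].

In continuous time, the duality gap is a Lyapunov function for best-response dynamics [Harris, 1998; Hofbauer and Sorin, 2006]. Our potential comes from that literature. Stochastic approximation transfers such results to large populations in a fixed dimension [Roth and Sandholm, 2013], whereas our dimension grows with $n$. Discretisation matters even in a fixed dimension: fictitious play can converge at arbitrarily slow polynomial rates [Wang, 2025; Abernethy et al., 2026].

Several other ingredients have precedents. Approximate pure equilibria exist when individual influences are small [Azrieli and Shmaya, 2013]. Li and Tewari [2018] bound changes of best response in sampled fictitious play by Littlewood–Offord theory. The Hamiltonian view of best-response dynamics [Ostrovski and van Strien, 2011] motivates Theorem 3. Two-copy genotypes were used for changing environments by Goldberg and Smith [1987].

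### 1.2 Our Contributions

The following bounds hold for the current search point after $O(n\log n)$ comparisons, from any starting point.

| Algorithm | Smooth concave–convex games | Duality gap | Result |
|---|---|---|---|
| RLS-PD | all | $O(n^2/\log n)$ | Theorem 2 |
| RLS-PD | bilinear, $k$ types of bit | $O(n^{3/2}\sqrt{k\log n})$ | Theorem 3 |
| RLS-PD with crossover | quadratic | $O(n^{3/2})$ | Theorem 5 |
| RLS-PD with crossover | all | $O(n^{7/4})$ | Theorem 6 |

Theorem 7 shows that Theorem 5 is optimal up to a constant factor in accuracy and a logarithmic factor in comparisons. Theorem 4 gives the runtime on Bilinear. To our knowledge, no earlier runtime bound for a CoEA covers even the bilinear games with an arbitrary interaction matrix. Pseudo-code and proofs are in the appendix.

## 2 Preliminaries

We encode bits as $\pm1$ and put $N=2n$, where $n\ge2$. A search point is $s=(x,y)\in\{-1,1\}^N$. The owner of $x$ maximises the payoff $g$, and the owner of $y$ minimises it.

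**Definition 1** (Smooth game). A *smooth game* is a $C^3$ function $g$ on $[-1,1]^n\times[-1,1]^n$, concave in $x$ and convex in $y$, such that for all $i,j,k$,
$$|\partial_i g|\le N,\qquad |\partial_i\partial_j g|\le1,\qquad |\partial_i\partial_j\partial_k g|\le 1/N .$$

For example, $x^\top Ay+b^\top x+c^\top y$ is a smooth game whenever $|A_{ij}|\le1$ and $|b_i|,|c_j|\le n$. Every $C^3$ concave–convex function becomes one after scaling, which does not affect comparisons.

**Definition 2** (Duality gap). Let
$$\operatorname{gap}(x,y)=\max_{x'\in[-1,1]^n}g(x',y)-\min_{y'\in[-1,1]^n}g(x,y').$$

Neither player can gain more than the gap by deviating. In a smooth game, the initial gap can be of order $N^2$.

RLS-PD picks one of the $N$ positions uniformly at random. Pairwise dominance accepts the flip exactly when the owner of that position is no worse off. For a function $f$ of the search point, let $D_jf(s)$ be half the difference between its values at $s_j=1$ and at $s_j=-1$. Define
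$$w_i=\begin{cases}D_ig,& i\le n,\\-D_ig,&i>n,\end{cases}\qquad d_i(s)=-2s_i\mathbf 1\{s_iw_i(s)\le0\}.$$
If position $i$ is picked, RLS-PD adds $d_i(s)$ to $s_i$. Its expected step is therefore $d(s)/N$. Our potential is
$$U(s)=\sum_i\big(|w_i|-s_iw_i\big)=\langle d(s),w(s)\rangle=\max_{s'\in[-1,1]^N}\langle s'-s,w(s)\rangle .\tag{1}$$

We also write $u=(\nabla_xg,-\nabla_yg)$. By concavity and convexity, its Jacobian $J$ satisfies $J+J^\top\preceq0$ at every point.

**Lemma 1.** *At every search point of a smooth game:*

1. *$|w_i|\le N$, $D_iw_i=0$, $|D_jw_i|\le1$ and $|D_kD_jw_i|\le1/N$;*
2. *$|w_i-u_i|\le1$, and $|D_jw_i-\partial_ju_i|\le2/N$ for $i\ne j$;*
3. *$0\le U\le2N^2$, $|D_jU|\le3N$, and $\operatorname{gap}\le U+2\|u-w\|_1\le U+2N$.*

### 2.1 Previous Works and Discussion

The drift theorems of Lehre and Lin [2024] need a one-step inequality at every state. For a bilinear payoff, the expected change of $U$ is $-U/N$ plus a non-negative *overshoot*, caused by those $w_i$ that cross zero.

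If many $w_i$ are near zero, the overshoot can be of order $N$. This can cancel the drift even when $U$ is of order $N^2$. The main task is to prove that such overshoots cannot persist.

## 3 A Multi-Scale Method in Drift Analysis

We compare the potential at all pairs of times in a window of length $W$. With suitable weights, these comparisons count the net progress about $\ln W$ times. The next lemma shows that the interaction terms collect only a constant factor.

**Lemma 2.** *Let $J$ be a real matrix with $J+J^\top\preceq0$ and operator norm $\|J\|$. For any vectors $d_0,\dots,d_W$,*
$$\sum_{0\le t<b\le W}\frac{\langle d_b,Jd_t\rangle}{b-t}\le\Big(\frac\pi2+\ln2\Big)\|J\|\sum_{t=0}^W\|d_t\|_2^2 .$$

This yields a multiplicative drift over whole windows.

**Theorem 1.** *Run RLS-PD on a smooth game from any $s_0$. For every integer $1\le W\le\sqrt N$,*
$$\mathrm E\,U(s_W)\le\Big(1-\frac WN\Big)U(s_0)+\frac{91NW}{\ln(W+1)} .$$

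A standard martingale argument turns such drift conditions into tail bounds.

**Lemma 3.** *Let $0<\gamma\le1$ and $B\ge0$. Suppose an adapted process satisfies $\mathrm E(X_{t+1}\mid\mathcal F_t)\le(1-\gamma)X_t+\gamma B$ and $|X_{t+1}-X_t|\le c$. Then for all $t$ and $r\ge0$,*
$$\Pr\Big(X_t>(1-\gamma)^tX_0+B+c\sqrt{2r/\gamma}\Big)\le e^{-r}.$$

## 4 Applications to RLS-PD

### 4.1 RLS-PD Approximately Solves Every Smooth Game w.h.p.

**Theorem 2.** *Run RLS-PD on a smooth game from any starting point. For all $t\ge0$, $r\ge0$ and integers $1\le W\le\sqrt N$, with probability at least $1-e^{-r}$,*
$$\operatorname{gap}(s_t)\le 6N^2e^{-t/N}+\frac{91N^2}{\ln(W+1)}+9N^{3/2}\sqrt{Wr}+2N .$$

Taking $W=\lfloor\sqrt N\rfloor$ and $r=N^{1/3}$ gives gap $O(N^2/\log N)$ once $t\ge N\ln\ln N$.

For fixed $\varepsilon>0$, take $W$ to be a large constant and $r$ a small multiple of $N$. Then the gap falls below $\varepsilon N^2$ within $O(N\log(1/\varepsilon))$ iterations. By a union bound, it stays there for $e^{\Omega(N)}$ iterations with probability $1-e^{-\Omega(N)}$. The constants in these two exponents depend only on $\varepsilon$.

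### 4.2 RLS-PD Forgets Little When There Are Few Types

For a bilinear payoff, $w=u=Js+h$ with $J$ antisymmetric, and $\operatorname{gap}=U$. We say that the game has $k$ *types* if the positions split into $k$ non-empty classes, each with a common row of $J$ and a common entry of $h$. Bilinear without its error terms has two types.

**Theorem 3.** *Run RLS-PD on a smooth bilinear game with $k$ types, from any starting point. For all $t\ge3N\ln N$ and $r\ge0$,*
$$\Pr\Big(\operatorname{gap}(s_t)>17N^{3/2}\sqrt{k\ln N+r}\Big)\le e^{-r}.$$

The excursions of length $\sqrt n$ in Lehre and Lin [2024] correspond to a gap of order $n^{3/2}$. Up to a factor $\sqrt{\log n}$, no bilinear game with boundedly many types is worse. The proof estimates each step from its endpoint, where the overshoot has the favourable sign.

### 4.3 RLS-PD Solves Bilinear for All Parameters

Let $|x|$ count the one-bits of $x$, and put $i=|x|-\beta n$ and $j=|y|-\alpha n$. Up to an additive constant, the benchmark used by Lehre and Lin [2024] is
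$$ij+\frac{\max\{j^2,1\}-\max\{i^2,1\}}{n^3}.$$
Let $T$ be the first time at which $i=j=0$. Their bound of $O(n^{1.5})$ requires $\alpha,\beta=1/2\pm O(1/\sqrt n)$, and their experiments suggested that this restriction could be removed.

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$ with $\alpha n$ and $\beta n$ integers. From any starting point, RLS-PD satisfies $\Pr(T>t)\le n^2e^{-t/(2n)}$ for all integers $t\ge0$. In particular, $\mathrm E\,T\le4n\ln n+O(n)$.*

## 5 Applications to a Coevolutionary Algorithm with Crossover

We now keep a second string $\tilde s$, initially equal to $s$. After each RLS-PD step on $s$, the two strings exchange each position independently with probability $1/2$. We call this algorithm RLS-PDX. It still makes one comparison per iteration and has no parameters.

Positions where the copies disagree randomise the $w_i$, which makes overshoots rare. Each accepted flip creates or removes one disagreement. We can therefore charge its overshoot to the change in a second potential, which measures the diversity of the two strings.

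### 5.1 Crossover Gives a Polynomial Rate w.h.p.

For $a\in\mathbb R^N$, define
$$\|a\|_*=\int_0^\infty\sqrt{\#\{j:|a_j|\ge\lambda\}}\,d\lambda .$$
Then $\|a\|_2\le\|a\|_*\le\sqrt N\|a\|_\infty$, the first inequality by Minkowski's inequality.

**Theorem 5.** *Let $g$ be any quadratic polynomial that is concave in $x$ and convex in $y$. Let $K=\sum_i\|J_i\|_*$, where the $J_i$ are the rows of the Jacobian of $u$. From any $s_0$, RLS-PDX satisfies*
$$\mathrm E\operatorname{gap}(s_t)\le e^{-t/(2N)}U(s_0)+40K .$$
*If $g$ is also a smooth game, then for all $t\ge N\ln N$ and $r\ge0$,*
$$\Pr\Big(\operatorname{gap}(s_t)>(42+27\sqrt r)N^{3/2}\Big)\le2e^{-r}.$$

The first bound also covers sparse games. If each row of $J$ has at most $\Delta$ non-zero entries, all in $[-1,1]$, then $K\le N\sqrt\Delta$.

**Theorem 6.** *There is an absolute constant $C$ such that RLS-PDX, on every smooth game and from any starting point, satisfies for all $t\ge N\ln N$ and $r\ge0$*
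$$\Pr\Big(\operatorname{gap}(s_t)>C(1+\sqrt r)N^{7/4}\Big)\le2e^{-r}.$$

Fractional solutions of any accuracy follow by representing each variable as the mean of $\mu$ bits. Indeed, $\mu^2g(\bar x,\bar y)$ is a smooth game in $\mu N$ variables. The expected gap of $(\bar x,\bar y)$ in $g$ thus falls to $O(N^{7/4}\mu^{-1/4})$, and to $O(N^{3/2}\mu^{-1/2})$ for quadratic $g$.

### 5.2 The Accuracy on Quadratic Games Is Optimal

**Theorem 7.** *For all sufficiently large $n$:*

1. *There is a smooth bilinear game in which every search point has gap at least $n^{3/2}/128$.*
2. *A comparison-based algorithm that outputs a point of gap at most $n^2/2$ with probability at least $1/2$ on every smooth bilinear game needs $\Omega(n)$ comparisons.*

## 6 Conclusion

Cycling and forgetting are lower-order effects for RLS-PD on all smooth concave–convex games. One extra copy of each string, combined with crossover, guarantees a polynomially small relative error, of optimal order on quadratic games.

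The results are asymptotic, and the constants have not been optimised. We have not determined the worst-case long-run gap of RLS-PD itself, which lies between orders $n^{3/2}$ and $n^2/\log n$. In particular, we do not prove that crossover is necessary. It is also open whether the exponent $7/4$ can be lowered to $3/2$.

## A Pseudo-Code of Algorithms

**RLS-PDX.** Choose any $s\in\{-1,1\}^N$ and set $\tilde s=s$. Repeat:

1. Choose $j\in[N]$ uniformly, and let $s'$ be $s$ with position $j$ flipped.
2. Set $s=s'$ if $j\le n$ and $g(s')\ge g(s)$, or if $j>n$ and $g(s')\le g(s)$.
3. Independently for each $i\in[N]$, exchange $s_i$ and $\tilde s_i$ with probability $1/2$.

**RLS-PD** omits step 3.

## B Auxiliary Inequalities

**(B1)** *Hilbert's inequality* [Hardy et al., 1952]. Finite real sequences $p,q$ satisfy $\big|\sum_{b\ne t}p_bq_t/(b-t)\big|\le\pi\|p\|_2\|q\|_2$.

**(B2)** *Littlewood–Offord inequality* [Erdős, 1945]. Suppose $m$ of the real numbers $a_k$ satisfy $|a_k|\ge\lambda>0$. With independent uniform signs, $\sum_k\pm a_k$ lies in any given half-open interval of length $2\lambda$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$.

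**(B3)** *Hoeffding-type bounds* [McDiarmid, 1989]. A centred variable $\xi$ taking values in an interval of length $\ell$ satisfies $\mathrm Ee^{\theta\xi}\le e^{\theta^2\ell^2/8}$. A sum of martingale differences with conditional ranges of lengths $\ell_k$ exceeds $\lambda$ with probability at most $\exp(-2\lambda^2/\sum\ell_k^2)$. The same bound holds for $f-\mathrm Ef$ if $f$ has independent inputs and the $k$-th input changes it by at most $\ell_k$.

**(B4)** Let $f$ be a function of independent uniform signs $s_k$. Expanding in the Fourier basis [O'Donnell, 2014] gives $\operatorname{Var}f\le\sum_k\mathrm E(D_kf)^2$ and
$$\mathrm E\Big(\sum_ks_kD_kf\Big)^2=\sum_k\mathrm E(D_kf)^2+\sum_{k\ne l}\mathrm E(D_kD_lf)^2 .$$

## C Omitted Proofs

### Proof of Lemma 1

The operator $D_j$ averages $\partial_j$ over an edge of the cube, and $D_jD_j=0$. This gives part 1. The mean $\ell_1$-distance from a vertex to a point of an incident edge is $1$, and to a point of an incident square it is $2$. This gives part 2.

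The bounds $0\le U\le2N^2$ follow from (1). Flipping position $j$ changes its own term in (1) by at most $2N$ and every other term by at most $4$. Hence $|D_jU|\le3N$. Finally, concavity and convexity give
$$\operatorname{gap}(s)\le\max_{s'}\langle s'-s,u(s)\rangle\le U(s)+2\|u-w\|_1 .$$
This last display does not use the derivative bounds. ∎

### Proof of Lemma 2

Write $J=Q-P^\top P$ with $Q$ antisymmetric. Both $\|Q\|$ and $\|P\|^2$ are at most $\|J\|$.

The expression $\langle d_b,Qd_t\rangle/(b-t)$ is symmetric in $b$ and $t$, so its sum over $t<b$ is half its sum over $t\ne b$. Apply (B1) in each coordinate and then the Cauchy–Schwarz inequality. This bounds the contribution of $Q$ by $\frac\pi2\|J\|\sum_t\|d_t\|_2^2$.

Put $v_t=Pd_t$. For $0<\rho<1$, the Toeplitz matrix $(\rho^{|b-t|})$ has symbol $(1-\rho^2)/|1-\rho e^{\mathrm i\theta}|^2$. Its eigenvalues are therefore at least $(1-\rho)/(1+\rho)$. Subtracting the diagonal and dividing by $2\rho$ gives
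$$-\sum_{t<b}\rho^{\,b-t-1}\langle v_b,v_t\rangle\le\frac1{1+\rho}\sum_t\|v_t\|_2^2 .$$
Integration over $\rho\in(0,1)$ bounds the contribution of $-P^\top P$ by $\ln2\cdot\|J\|\sum_t\|d_t\|_2^2$. ∎

### Proof of Theorem 1

Write $U_t,w_t,d_t$ for the values at $s_t$, and let $J$ be the Jacobian of $u$ at $s_0$. Fix $0\le a<b\le W$. The point $s_b+d_b$ belongs to the cube, so (1) gives $U_a\ge\langle s_b+d_b-s_a,w_a\rangle$. Hence
$$U_b-U_a\le\langle d_b,w_b-w_a\rangle-\langle s_b-s_a,w_a\rangle .\tag{2}$$

*The first term.* For $t\le W$ we have $\|s_t-s_0\|_1\le2W$. Taylor's theorem and Lemma 1 give
$$\|w_t-u(s_0)-J(s_t-s_0)\|_\infty\le1+2W^2/N\le3 .$$
Since $\|d_b\|_1\le2N$, the first term of (2) is at most $\langle d_b,J(s_b-s_a)\rangle+12N$.

Write $s_b-s_a=\frac1N\sum_{t=a}^{b-1}d_t+\zeta$. Each coordinate of $J\zeta$ is a sum of $b-a$ martingale differences, each of variance at most $4$. Consequently,
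$$\mathrm E\langle d_b,J\zeta\rangle\le2\,\mathrm E\|J\zeta\|_1\le4N\sqrt{b-a}.$$

*The second term.* One step changes each coordinate of $w$ by at most $2$, and changes $U$ by at most $6N$. For $a\le t\le W$, this gives
$$\langle d_t,w_a\rangle\ge U_t-4NW\ge U_0-10NW .$$
The vector $w_a$ is known at time $a$, and $W(b-a)\le N$. Thus
$$\mathrm E\langle s_b-s_a,w_a\rangle=\frac1N\sum_{t=a}^{b-1}\mathrm E\langle d_t,w_a\rangle\ge\frac{(b-a)U_0}N-10N .$$

Define $f(t)=\mathrm EU_t+tU_0/N$, so that $|f(t+1)-f(t)|\le8N$. Substituting both estimates into (2) yields
$$f(b)-f(a)\le\frac1N\sum_{t=a}^{b-1}\mathrm E\langle d_b,Jd_t\rangle+26N\sqrt{b-a}.\tag{3}$$

*Summation over all scales.* Multiply (3) by $1/((b-a)(b-a+1))$ and sum over $0\le a<b\le W$. For $t<b$,
$$\sum_{a=0}^t\frac1{(b-a)(b-a+1)}=\frac1{b-t}-\frac1{b+1}.$$
The right-hand side of the summed inequality therefore has three parts.

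- The terms with $1/(b-t)$ contribute at most $19NW$. This is Lemma 2 with $\|J\|\le N$, $\|d_t\|_2^2\le4N$ and $W+1\le2W$.
- The terms with $1/(b+1)$ contribute at most $4NW$, since $|\langle d_b,Jd_t\rangle|\le4N^2$.
- The error terms contribute at most $52NW$, since $\sum_{m\ge1}1/(\sqrt m\,(m+1))\le2$.

Let $H_m$ be the $m$-th harmonic number. The left-hand side equals
$$\sum_{t=0}^{W-1}c_t\big(f(t+1)-f(t)\big),\qquad c_t=H_{W-t}+H_{t+1}-H_{W+1}.$$
Each $c_t$ is at most $H_{W+1}$, and
$$\sum_{t=0}^{W-1}(H_{W+1}-c_t)=2\sum_{m=1}^W(H_{W+1}-H_m)\le2W .$$
So the left-hand side is at least $H_{W+1}(f(W)-f(0))-16NW$. We obtain $H_{W+1}(f(W)-f(0))\le91NW$, and $H_{W+1}\ge\ln(W+1)$ completes the proof. ∎

### Proof of Lemma 3

Let $\xi_k=X_k-\mathrm E(X_k\mid\mathcal F_{k-1})$. Induction gives
$$X_t\le(1-\gamma)^tX_0+B+\sum_{k=1}^t(1-\gamma)^{t-k}\xi_k .$$
Each $\xi_k$ has a conditional range of length at most $2c$. The squared weights sum to at most $1/\gamma$. Apply (B3). ∎

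### Proof of Theorem 2

Observe $U$ at the times congruent to $t$ modulo $W$. By Theorem 1 and the Markov property, Lemma 3 applies with
$$\gamma=W/N,\qquad B=91N^2/\ln(W+1),\qquad c=6NW .$$
The initial term is at most $2N^2e^{-(t-W)/N}\le6N^2e^{-t/N}$. The deviation term is at most $9N^{3/2}\sqrt{Wr}$. Finally, $\operatorname{gap}\le U+2N$. ∎

### Proof of Theorem 3

Label a position by $\ell=(a,\epsilon)$, where $a$ is its type and $\epsilon$ its current value. Let $\nu_\ell$ count the positions with label $\ell$. By antisymmetry, positions of one type also share their column of $J$. Thus $w$ and $U$ depend only on $\nu$, and $\nu$ is a Markov chain with at most $(N+1)^k$ states.

*Reading a step backwards.* Entries of $J$ within a type equal a diagonal entry, so they vanish. A step at type $a$ therefore leaves the common value $w_a$ unchanged. It follows that the new state $\nu$ and the label $\ell$ that was picked determine whether the flip was accepted. Hence they determine the old state.

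Put $\gamma=1/(N+2k)$. The old state picks $\ell$ with probability at most
$$\frac{\nu_\ell+1}N\le e^{2k/N}R(\nu,\ell),\qquad R(\nu,\ell):=\gamma(\nu_\ell+1).\tag{4}$$
Here $R(\nu,\cdot)$ is a probability distribution on the $2k$ labels.

Let $s$ be the new search point and $\sigma=s+d(s)$, so that $\sigma_iw_i(s)=|w_i(s)|$. The function $U=\|Js+h\|_1-\langle h,s\rangle$ is convex, with subgradient $p=J^\top\sigma-h=-w(\sigma)$ at $s$. This vector depends only on $\nu$, is constant on types, and has entries in $[-N,N]$. The step thus increased $U$ by at most
$$F(\nu,\ell):=-2\epsilon\,p_a\mathbf 1\{\epsilon w_a\le0\}\in[-2N,2N].$$

Antisymmetry gives $\sum_\ell\nu_\ell F(\nu,\ell)=\langle p,\sigma-s\rangle=-U(s)$. So the mean of $F(\nu,\cdot)$ under $R(\nu,\cdot)$ is at most $\gamma(4kN-U(s))$. Let $\xi(\nu,\ell)$ be $F(\nu,\ell)$ minus this mean, and let $\xi_\tau$ be its value in step $\tau$. Then
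$$(1+\gamma)U_\tau\le U_{\tau-1}+4kN\gamma+\xi_\tau .$$
Iterate this over the last $L=\lceil3N\ln N\rceil$ steps. Since $\gamma\ge1/(3N)$, we have $(1+\gamma)^{-L}\le N^{-1/2}$, and therefore
$$U_t\le2N^{3/2}+4kN+Y,\qquad Y=\sum_{m=1}^L(1+\gamma)^{-m}\xi_{t-m+1}.\tag{5}$$

*A recurrence for $Y$.* Fix $\theta>0$. For $t-L\le\tau\le t$, let $Y_\tau$ be the part of $Y$ accumulated by time $\tau$, and put
$$\Gamma_\tau=\max_\nu\mathrm E\big(e^{\theta Y_\tau}\mathbf 1\{\text{the state at time }\tau\text{ is }\nu\}\big).$$
Then $\Gamma_{t-L}\le1$. Each pair $(\nu,\ell)$ has at most one predecessor. Writing $\theta_\tau=\theta(1+\gamma)^{\tau-t-1}$, we obtain from (4) and (B3)
$$\Gamma_\tau\le\Gamma_{\tau-1}e^{2k/N}\max_\nu\sum_\ell R(\nu,\ell)e^{\theta_\tau\xi(\nu,\ell)}\le\Gamma_{\tau-1}\exp\big(2k/N+2\theta_\tau^2N^2\big).$$
Also $\sum_\tau\theta_\tau^2\le\theta^2/(2\gamma)\le3N\theta^2/2$. Summing over the final states gives
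$$\mathrm Ee^{\theta Y}\le(N+1)^k\exp\big(2kL/N+3\theta^2N^3\big)\le\exp\big(10k\ln N+3\theta^2N^3\big).$$
By Markov's inequality with the optimal $\theta$, we have $Y\le\sqrt{12N^3(10k\ln N+r)}$ with probability at least $1-e^{-r}$. Substitute this into (5) and use $k\le N$. ∎

### Proof of Theorem 4

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Define
$$\psi=\alpha i^++(1-\alpha)i^-+(1-\beta)j^++\beta j^- .$$
Away from the origin, $1/n\le\psi\le n$.

A flip changes the error term by less than $1$. So if $j\ne0$, a move of $i$ is accepted exactly when it has the sign of $j$. If $j=0$ and $i\ne0$, it is accepted exactly when it goes towards $0$. The same holds for moves of $j$, with $-i$ in place of $j$.

In each region below, the accepted moves stay in a closed quadrant, on which $\psi$ is linear.

| Region | Accepted moves | $2n\,\mathrm E\Delta\psi$ |
|---|---|---|
| $i\ge0,\ j>0$ | $i$ up, $j$ down | $\alpha((1-\beta)n-i)-(1-\beta)(\alpha n+j)$ |
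| $i>0,\ j\le0$ | $i$ down, $j$ down | $-\alpha(\beta n+i)+\beta(\alpha n+j)$ |
| $i\le0,\ j<0$ | $i$ down, $j$ up | $(1-\alpha)(\beta n+i)-\beta((1-\alpha)n-j)$ |
| $i<0,\ j\ge0$ | $i$ up, $j$ up | $-(1-\alpha)((1-\beta)n-i)+(1-\beta)((1-\alpha)n-j)$ |

Every entry in the last column equals $-\psi$. Hence $\mathrm E\psi_{\min\{t,T\}}\le n(1-1/(2n))^t$. Markov's inequality gives the tail bound, and summing it gives the expectation. ∎

### Common Set-up for Theorems 5 and 6

Let $z=(s+\tilde s)/2\in\{-1,0,1\}^N$ and $Z=\{j:z_j=0\}$. Given the history of $z$, crossover makes the bits $s_j$ with $j\in Z$ independent uniform signs, while $s_j=z_j$ for $j\notin Z$. So $z$ is a Markov chain. Write $\mathrm E_z$ for expectation given $z$, and define
$$\Phi(z)=\mathrm E_zU,\qquad \bar d=\mathrm E_zd,\qquad \bar w=\mathrm E_zw,\qquad M_{ij}=\mathrm E_zD_jw_i .$$

An accepted flip at $j$ changes $z_j$ by $d_j/2=\pm1$ and toggles whether $j\in Z$. Thus $\mathrm E_z\Delta z=\bar d/(2N)$. Since $\Phi$ is the multilinear extension of $U$, the flip changes it by $\Delta z_j\cdot\mathrm E_zD_jU$.

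For reals $p,q$ and a sign $\sigma$ with $\sigma p=|p|$, we have
$$0\le|p+q|-|p|-\sigma q\le2(|q|-|p|)^+ .$$
Apply this with $p=w_i$, $q=-2s_jD_jw_i$ and $\sigma=s_i+d_i$. Summing over the terms of (1) gives
$$\Big|D_jU-\sum_id_iD_jw_i+w_j\Big|\le\sum_i\big(2|D_jw_i|-|w_i|\big)^+ .\tag{6}$$

Let $e_j=|\mathrm E_zD_jU-(M^\top\bar d-\bar w)_j|$. Let $\eta$ equal $e_j$ if the next step is an accepted flip at $j$, and $0$ if the step is rejected. Because $|d_i|\le2$,
$$\Phi=\mathrm E_z\langle d,w\rangle\le\langle\bar d,\bar w\rangle+2\sum_i\sqrt{\operatorname{Var}_zw_i}.$$
Combining these facts,
$$\mathrm E_z\Delta\Phi\le\frac1{2N}\Big(\langle\bar d,M\bar d\rangle-\Phi+2\sum_i\sqrt{\operatorname{Var}_zw_i}\Big)+\mathrm E_z\eta .\tag{7}$$

For smooth games, Lemma 1 and (B3) also give
$$\Pr\big(U(s)>\Phi(z)+5N^{3/2}\sqrt r\ \big|\ z\big)\le e^{-r}.\tag{8}$$

### Proof of Theorem 5

Here $w=Ms+h$, where $M$ is $J$ with its diagonal removed. Therefore
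$$\langle\bar d,M\bar d\rangle\le4\sum_i|J_{ii}|\le4K,\qquad \operatorname{gap}\le U+2\sum_i|J_{ii}|\le U+2K .$$
Define the diversity potential by
$$m_i(\lambda,Z)=\#\{k\in Z:|M_{ik}|\ge\lambda\},\qquad G(Z)=\sum_i\int_0^\infty\sqrt{m_i(\lambda,Z)}\,d\lambda .$$
Since $\|\cdot\|_2\le\|\cdot\|_*$, we have $\sum_i\sqrt{\operatorname{Var}_zw_i}\le G\le K$.

Use (6), then (B2) on two intervals, and then $(m+1)^{-1/2}\le2(\sqrt{m+1}-\sqrt m)$. This gives
$$\begin{aligned}
e_j&\le2\sum_i\int_0^{|M_{ij}|}\Pr\big(|w_i|<2\lambda\mid z\big)\,d\lambda\\
&\le4\sum_i\int_0^{|M_{ij}|}\frac{d\lambda}{\sqrt{m_i(\lambda,Z\setminus\{j\})+1}}\\
&\le8\big(G(Z\cup\{j\})-G(Z\setminus\{j\})\big).
\end{aligned}$$
Hence $\eta\le8|\Delta G|=8\Delta G+16(\Delta G)^-$.

Each $j\in Z$ leaves $Z$ with probability at most $1/N$. Since $m(\sqrt m-\sqrt{m-1})\le\sqrt m$ for $m\ge1$,
$$\mathrm E_z(\Delta G)^-\le\frac1N\sum_{j\in Z}\big(G(Z)-G(Z\setminus\{j\})\big)\le\frac GN .$$
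For $X=\Phi-8G$, inequality (7) now yields
$$\mathrm E_z\Delta X\le\frac{4K-\Phi+34G}{2N}\le\frac{30K-X}{2N}.$$
Initially $Z$ is empty, so $X_0=U(s_0)$. It follows that $\mathrm EX_t\le e^{-t/(2N)}U(s_0)+30K$. Together with $\Phi\le X+8K$ and $\operatorname{gap}\le U+2K$, this proves the first claim.

In a smooth game, $K\le N^{3/2}$, $|\Delta\Phi|\le3N$ and $|\Delta G|\le N$. Apply Lemma 3 with $\gamma=1/(2N)$ and $c=11N$. For $t\ge N\ln N$, it gives $X_t\le(32+22\sqrt r)N^{3/2}$ with probability at least $1-e^{-r}$. Adding $10K$ and the deviation in (8) proves the second claim. ∎

### Proof of Theorem 6

By Lemma 1 and (B4), $\operatorname{Var}_zw_i\le N$ and $\operatorname{Var}_zD_jw_i\le1/N$. The matrix $M$ differs from the expected Jacobian of $u$ by at most $1$ on the diagonal and $2/N$ elsewhere. Thus $\langle\bar d,M\bar d\rangle\le12N$. Replacing $D_jw_i$ by its mean on both sides of (6) gives
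$$e_j\le4\sqrt N+2\sum_i|M_{ij}|P_i,\qquad P_i=\Pr(|w_i|\le2\mid z).\tag{9}$$

*Anti-concentration.* We bound $P_i$ by an integration by parts familiar from Stein's method [Chen et al., 2011]. Put $S_i=2+\sum_{k\in Z}M_{ik}^2$, and let $\varphi$ truncate its argument to $[-4,4]$.

The product $D_k(\varphi\circ w_i)\,D_kw_i$ is non-negative, and it equals $(D_kw_i)^2$ when $|w_i|\le2$. Also, $D_kw_i$ does not depend on $s_k$. Hence
$$\mathrm E_z\Big(\mathbf 1\{|w_i|\le2\}\sum_{k\in Z}(D_kw_i)^2\Big)\le\mathrm E_z\Big(\varphi(w_i)\sum_{k\in Z}s_kD_kw_i\Big)\le4\sqrt{S_i},$$
where the last step uses (B4).

Since $(D_kw_i)^2\ge M_{ik}^2/2-(D_kw_i-M_{ik})^2$, the left-hand side is at least $P_i(S_i-2)/2-1$. Therefore $P_i\le11/\sqrt{S_i}$. Put $q_j=\sum_iM_{ij}^2/S_i$. The inequality $2a\le N^{-1/4}+N^{1/4}a^2$ turns (9) into
$$e_j\le4\sqrt N+11N^{3/4}+11N^{1/4}q_j .\tag{10}$$

*The diversity potential.* Let $G=\sum_i\ln S_i$. For an accepted flip at $j$, first update $Z$ and then update $M$.

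We have $M_{ij}^2/S_i\le1/2$. So adding $j$ to $Z$ raises $G$ by at least $q_j/2$, and removing it lowers $G$ by at most $2q_j$.

Each entry of $M$ then changes by at most $1/N$. This changes each $\sqrt{S_i}$ by at most $N^{-1/2}$, and hence $G$ by at most $2\sqrt N$. In both cases,
$$q_j\le2\Delta G+5q_j\mathbf 1\{j\in Z\}+4\sqrt N .\tag{11}$$
As $\sum_{j\in Z}q_j\le N$, the middle term has expectation at most $5$.

Set $X=\Phi-22N^{1/4}G$. From (7), (10), (11) and $G\ge0$,
$$\mathrm E_z\Delta X\le-\frac X{2N}+O(N^{3/4}).$$
Moreover, $X_0\le2N^2$, $|\Delta X|=O(N^{5/4})$ and $\Phi-X=O(N^{5/4}\log N)$, all with absolute constants. Lemma 3 with $\gamma=1/(2N)$, followed by (8) and Lemma 1, proves the claim. ∎

### Proof of Theorem 7

For part 1, let $g=x^\top Ay$ with $A$ a uniformly random sign matrix. Then $\operatorname{gap}(x,y)\ge\|Ay\|_1$. For fixed $y$, the coordinates of $Ay$ are independent. By (B2), each has absolute value below $\sqrt n/64$ with probability at most $1/32$, once $n$ is large.

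The probability that this happens in at least half of the coordinates for some $y$ is at most
$$2^n\cdot2^n\cdot32^{-n/2}=2^{-n/2}.$$
For every other matrix, all search points have gap at least $n^{3/2}/128$.

For part 2, let $g=n\langle b,x\rangle$ with $b$ uniform in $\{-1,1\}^n$. A gap of at most $n^2/2$ requires $\langle b,x\rangle\ge n/2$. For a fixed output $x$, this has probability at most $e^{-n/8}$ by (B3).

Once its random choices are fixed, an algorithm making $q$ comparisons has at most $3^q$ possible outputs. Success with probability $1/2$ therefore requires $3^qe^{-n/8}\ge1/2$, so $q=\Omega(n)$. ∎
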